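# Recovering a Randomly Sampled Core from Found Graph Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many network datasets record only the edges that touch a monitored set of *core* nodes, and the record of which nodes were monitored is often lost. Benson and Kleinberg asked how well the core can then be recovered. We study this question when the underlying $n$-node graph is unknown and chosen by an adversary, and each node joins the core independently with a known probability $p$.

Suppose that the graph is *$\theta$-cohesive* for a known $\theta$. This connectivity condition follows from conductance $\theta$, and it also holds in some graphs with almost no expansion. Suppose too that the minimum degree $d$ is at least a large fixed power of $\ln n/(p(1-p)\theta)$. We give a polynomial-time algorithm that, with high probability, outputs a short list of sets, one of which is exactly the core. For $p\le 1/2$ the list has at most $\log_{1/p}(n/d)+3/2$ members. When also $\theta\le p/4$, this is within one of the best possible for any algorithm. Under the degree assumption alone, we obtain exact list recovery one community at a time, on communities that cover most of the graph's volume.

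## 1. Lost sampling records, unknown graphs, and planted cores

A common way to measure a network is to select some nodes and record everything they do. A survey collects the friendships of its respondents, and a wiretap collects the calls of its targets. The data then consists of the selected *core*, together with a *fringe* of nodes that appear only as neighbors of the core. A missing edge means one thing if it has an endpoint in the core and quite another if it does not. Yet the list of core nodes is easily lost, and in intercepted data it was never available.

Benson and Kleinberg [4] observed that the core is a vertex cover of such *found data*, and posed the problem of recovering it. Using a theorem of Damaschke [6], they showed that a minimal core of size $k$ can be confined to a set of $O(k^2)$ nodes, which is tight in the worst case. They also gave a better bound in a stochastic block model, and a heuristic that recovers most of the core in real datasets. The problem was later extended to hypergraphs [3].

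These results leave open whether found data identifies its core when we have no model for the network. The network is the part we know least about, whereas the choice of nodes to measure is often random by design. We therefore let an adversary choose the network, which we call the *host*, and sample the core at random.

If the host is regular and of large degree, the problem is easy. Core nodes keep all their edges, and fringe nodes keep about a $p$ fraction of theirs. But the degrees in a network can span many orders of magnitude, and then a fringe node looks just like a less active core node. We will see that the host can even contain decoys that are statistically identical to the true core.

Our main result is that, in a cohesive host of large enough degree, a few such decoys are the only obstacle. We compute a logarithmically short list that contains the core exactly. For $p\le1/2$ and small $\theta$, we determine the best possible length of this list to within one.

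**Random planting in a worst-case graph.** The fringe is an independent set planted at random in the host. Up to complementation, this is a semi-random model proposed by Feige [9]. The best algorithm we know of for it is due to Agrimonti, Bressan and d'Orsi [1]. If the host has minimum degree $\alpha n$ and the planted set has size $qn$, they find some independent set of size $(q/3)^{O(q^{-1}\log(2/\alpha))}n$. They also show that sorting by degree can fail, and they ask whether a degree assumption is needed. For cohesive hosts and constant $q$ and $\theta$, we need only polylogarithmic degree, and we list the planted set itself.

For random planted colorings, David and Feige [7] treat hosts that are regular spectral expanders, and Buhai, Hua, Steurer and Vári-Kakas [5] treat regular one-sided expanders. Those methods use the fact that the host has few significant eigenvalues. Our hosts may be very irregular and may have polynomially many.

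**The method.** As in the work of Alon and Kahale [2], we find an approximate solution, discard its doubtful parts, and propagate the rest. Three observations make this possible in an unknown host.

1. Degrees may say little about any one node, but they always carry a weak signal about the core. A suitable convex objective uses this signal to force the core into the solution of a semidefinite program.
2. A labeling procedure that passes a simple local test either responds to a node's true status or ignores it. Moreover, it does the same at almost all neighbors of that node.
3. Edges to core nodes are always visible. A process that spreads along these edges therefore decides whether to visit a node independently of that node's status.

Convex objectives that spread weight over all planted solutions appear in list-decodable learning [13, 16]. Our program uses the orthogonality constraints of Lovász [14], and we round it by randomly contracting a cumulant tensor, as in independent component analysis [10]. We also use expander decomposition [12] and trimming [17]. Decomposition was applied to semi-random planted constraint satisfaction in [11].

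## 2. What can be recovered

The host is a graph $H$ on a set $V$ of $n$ nodes, with minimum degree at least $d$. Each node joins the core $C$ independently with probability $p\in(0,1)$. We write $q=1-p$ and $F=V\setminus C$. The found graph $G$ consists of the edges of $H$ that have an endpoint in $C$.

The volume $\operatorname{vol}(A)$ of a set of nodes is the sum of their degrees, and $\operatorname{cut}(A,B)$ is the number of edges between $A$ and $B$. Fix $\theta\in(0,1/2]$.

- A nonempty set $A$ is a *$\theta$-community* of $H$ if $\operatorname{cut}(A,V\setminus A)<\theta\operatorname{vol}(A)$.
- It is *sealed* if each of its members has less than a $\theta$ fraction of its neighbors outside $A$. Sealed sets are the obstacles to threshold contagion [15].
- $H$ is *$\theta$-cohesive* if it does not have two disjoint $\theta$-communities of which at least one is sealed.

Every graph of conductance at least $\theta$ is $\theta$-cohesive. The converse is far from true. The $k$th power of a long cycle has conductance $O(k/n)$, but it is $1/5$-cohesive for $k\ge5$. Indeed, contagion with threshold $1/5$ spreads around the cycle from any $1/5$-community.

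Algorithms are given $G$, $p$ and $\theta$. Throughout, we put
$$\Lambda=\frac{\ln n}{pq\theta}.$$

### 2.1 Finding the core outright

**Question 1.** *If $H$ is cohesive and has large degrees, can we find $C$?*

We cannot, even with unlimited computation.

**Theorem 1.** *Let $p\le1/2$, $\theta\le p/4$ and $d\ge\Lambda^3$, and suppose that $t=\lfloor\log_{1/p}(n/d)+1/2\rfloor\ge2$. Consider any algorithm that outputs at most $\ell$ sets. There is a $\theta$-cohesive $n$-node host of minimum degree at least $d$ on which its output includes $C$ with probability at most $\ell/t+1/n$.*

*Proof.* Sample $t$ independent cores $C_1,\dots,C_t$ and a uniform index $i$. Let $H$ consist of the pairs of nodes that meet every $C_j$ with $j\ne i$, and take $C=C_i$. (This is a blow-up of the biased disjointness graph used in [8].) Then $C$ is independent of $H$. The found graph consists of the pairs that meet all $t$ sets, so it does not depend on $i$. The $C_j$ are distinct except with probability $n^{-2}$. Hence the algorithm succeeds with probability at most $\ell/t+n^{-2}$.

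By averaging, it remains to show that $H$ is a valid host except with probability $n^{-2}$. Group the nodes by their membership in the $t-1$ sets that define $H$. Each group has expected size at least $np^{t-1}\ge\sqrt2\,d$. By the Chernoff bound, we may assume that all group sizes are within 10% of their expectations. The group that lies in all $t-1$ sets is adjacent to every node, so the minimum degree is at least $d$.

Add loops at the nodes of that group. Weight each node by the expected size of its group divided by the actual size, and weight each edge by the product of its endpoints' weights. Apart from zero eigenvalues, the resulting random walk is a product of $t-1$ two-state chains with eigenvalues $1$ and $-q$. Its spectral gap is at least $1-q^2\ge p$, so its conductance is at least $p/2$. Edge weights differ by a factor below $2$. Thus $H$ has conductance at least $p/4$ and is $\theta$-cohesive. ∎

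### 2.2 Finding a short list

The example has only logarithmically many decoys, which suggests the following question.

**Question 2.** *If $H$ is cohesive and has large degrees, can we efficiently find a short list of sets that includes $C$?*

We can, and the example is essentially the worst case. In the next two theorems, $K$ is a sufficiently large absolute constant.

**Theorem 2.** *There is a randomized polynomial-time algorithm with the following guarantee. If $H$ is $\theta$-cohesive and $d\ge\Lambda^K$, then with probability at least $1-n^{-3}$ it outputs a list of $O(q^{-2}\log n)$ vertex covers of $G$, one of which is $C$. If $p\le1/2$, the list has at most*
$$\log_{1/p}(n/d)+3/2$$
*members.*

Some connectivity assumption is needed, since disjoint copies of the host in Theorem 1 multiply the number of decoys. Without one, we can still recover the core region by region. Let $\operatorname{cl}(A)$ be the set obtained from $A$ by repeatedly adding any node that has at least $\Lambda^3$ host neighbors in the current set.

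**Theorem 3.** *Let $H$ be any graph with $d\ge\Lambda^K$. There is a family of disjoint $\theta$-communities, depending only on $H$ and $\theta$, for which the following holds. A randomized polynomial-time algorithm gives every node a list of $\Lambda^{O(1)}$ sets. With probability at least $1-n^{-3}$, every node outside a set of volume $\theta\operatorname{vol}(V)$ lies in a community $A$ of the family and has on its list a set that agrees with $C$ on all of $\operatorname{cl}(A)$.*

**Corollary 1.** *Plant an independent set on a uniformly random set of $qn$ nodes of a $\theta$-cohesive graph with $d\ge\Lambda^K$. With probability at least $1-2n^{-2}$, we can find in polynomial time $O(q^{-2}\log n)$ independent sets, one of which is the planted set.*

*Proof.* In Theorem 2, condition on the event $|F|=qn$, which has probability at least $1/(n+1)$, and take complements. ∎

### 2.3 Layers, rules, and concentration

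We write $a\lesssim b$, or $a=O^*(b)$, if $|a|\le\Lambda^c b$ for an absolute constant $c$. Put
$$\varepsilon=\Lambda^{-c_0},\qquad \tau=\varepsilon^5,\qquad \eta=\varepsilon^{120},\qquad K=480c_0,$$
so that $d\ge\eta^{-4}$. The exponents $c$ never depend on $c_0$, and we take $c_0$ large compared with all of them. Since $n>\Lambda^K$, both $n$ and $\Lambda$ are large. "With high probability" will mean with failure probability at most $n^{-10}$. We use at most $n^5$ such events, and we assume that they all hold.

Let $N(v)$ be the host neighborhood of $v$. Let $P$ be the operator that averages over $N(v)$, and let $\pi$ be its stationary distribution. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\pi)$. Functions may take values in a Euclidean space, where we write $x\cdot y$ and $|x|$.

The *status* $\sigma(v)$ is $0$ on the core and $1$ on the fringe. The algorithm assigns the nodes independently to *layers*. Each of $V_0,\dots,V_9$ has probability $\theta/25$, and $V_{10}$ takes the rest. Let $V_{j,s}$ be the set of nodes in $V_j$ with status $s$. Let $M_{j,s}$ denote multiplication by $\mathbf 1_{V_{j,s}}/\Pr[v\in V_{j,s}]$, a factor that is $O^*(1)$.

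An object is *fixed before layer $j$* if it is a function of $H$, the sets $V_{i,s}$ with $i<j$, and the algorithm's other coins. Let $P_j$ be the operator that averages over $N(v)\setminus(V_0\cup\dots\cup V_{j-1})$.

**Lemma 1.** *If the minimum degree is at least $\eta^{-3}$, each of the following holds with high probability.*

*(a) $|PM_{j,s}\mathbf 1-1|\le\eta$ at every node.*

*(b) $\|P(M_{j,s}-I)P\|\le\eta$.*

*(c) Let $\varphi$ be fixed before layer $j$, with $|\varphi|\le1$. For all $v$, $s$ and $k\ge j$, the average of $\varphi$ over $N(v)\cap V_{k,s}$ is within $\eta$ of $P_j\varphi(v)$.*

*Proof.* Part (a) is the Chernoff bound. It shows that $V_{10}$ contains at least half of each neighborhood, so $P_j\le2P$ entrywise.

For (b), let $\Pi_u$ be the projection onto coordinate $u$. The operator $P\Pi_uP$ is positive semidefinite with trace $P^2(u,u)\le\eta^3$, and these operators sum to $P^2\preceq I$. Thus $P(M_{j,s}-I)P$ is a sum of independent centered self-adjoint operators $X_u$, where $\|X_u\|$ and $\|\sum_u\mathbb EX_u^2\|$ are at most some $b\lesssim\eta^3$. The matrix Bernstein inequality [18] bounds the failure probability by $2n\exp(-\eta^2/(3b))$.

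For (c), condition on the earlier layers, and suppose that $v$ has $m\ge\eta^{-3}/2$ unassigned neighbors. The numerator and denominator of the average are sums of $m$ independent bounded terms. By a variance bound and McDiarmid's inequality, each is within $O(\sqrt{m\ln n})$ of its mean. The ratio of the means is $P_j\varphi(v)$, and the denominator has mean $\gtrsim m$. ∎

A *rule* is a function $y(v,s)$ of a node and a hypothetical status. We write $y_s=y(\cdot,s)$. The algorithm only ever evaluates $y(v,\sigma(v))$, and the other value is used in the analysis. A Boolean rule is *faithful* at $v$ if $y(v,s)=s$ for both values of $s$.

Let $R_jy(v,s)$ be the average of $y(u,\sigma(u))$ over the neighbors that $v$ would have in $V_j$ if its status were $s$. These are $N(v)\cap V_j$ for $s=0$, and $N(v)\cap V_{j,0}$ for $s=1$. The algorithm can evaluate $R_jy(v,\sigma(v))$ by averaging in $G$. If $y$ is fixed before layer $j$ and $|y|\lesssim1$, then $R_jy$ is fixed before layer $j+1$, and Lemma 1 gives
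$$R_jy(v,1)=P_jy_0(v)+O^*(\eta),\qquad R_jy(v,0)=P_j(py_0+qy_1)(v)+O^*(\eta).\tag{1}$$

Finally, call a set $S$ in a graph a *$\gamma$-expander* if every function $h$ satisfies
$$\gamma\sum_{v\in S}\deg(v)\,|h(v)-\bar h|^2\le\sum_{\text{edges }uv\text{ inside }S}|h(u)-h(v)|^2.\tag{2}$$
Here degrees are taken in the whole graph, and $\bar h$ is the degree-weighted mean on $S$. In particular, for $B\subseteq S$ we have $\operatorname{cut}(B,S\setminus B)\ge\frac\gamma2\min\{\operatorname{vol}(B),\operatorname{vol}(S\setminus B)\}$.

**Lemma 2** (see [12]). *For $\beta\in(0,1)$, a graph on at most $n$ nodes can be partitioned in polynomial time into $\gamma$-expanders, with $\gamma=(\beta/(10\ln n))^2$, cutting at most a $\beta$ fraction of the edges.*

*Proof.* If a part is not a $\gamma$-expander, Cheeger's inequality splits it by cutting at most $\sqrt{2\gamma}$ times the volume of the smaller side. Each node is on the smaller side at most $2\log_2n$ times. ∎

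## 3. Approximate recovery from a semidefinite program

### 3.1 Forcing the core into the solution

For $v\in V_0$, let $N_v$ be the set of its $G$-neighbors in $V_0$. Let $\langle\cdot,\cdot\rangle_v$ and $\operatorname{Cov}_v$ refer to the uniform distribution on $N_v$. We seek vectors $e$ and $f(v)$, $v\in V_0$, of length at most $1$, such that for every $v\in V_0$,
$$|f(u)\cdot f(v)|\le\eta\quad(u\in N_v),\qquad \Big|\frac1{|N_v|}\sum_{u\in N_v}f(u)-q\,(e-f(v))\Big|\le3\eta.\tag{3}$$
By Lemma 1(a), the *planted solution*, with $|e|=1$ and $f=\sigma e$, is feasible.

Other feasible solutions may have nothing to do with the core, so the choice of objective matters. Put $z(u)=\ln|N_u|$, and let $\omega$ be the distribution on $V_0$ proportional to $|N_v|$. Define a positive semidefinite operator $Y_v$ on real functions on $N_v$ by
$$\langle w,Y_vw\rangle_v=|\operatorname{Cov}_v(w,f)|^2.$$
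We minimize
$$\Phi=\sum_{v\in V_0}\omega(v)\,\big\langle z,(I+Y_v/\varepsilon)^{-1}z\big\rangle_v.$$

The constraints and the operators $Y_v$ are linear in the Gram matrix, and a small multiple of the identity is strictly feasible. The function $\Phi$ is convex, with polynomially bounded first and second derivatives. So the program can be solved to exponential accuracy in polynomial time. We ignore exponentially small numerical errors, here and in eigenvector computations, since all our estimates absorb them.

From the minimizer, define the vector-valued rule $g=e-R_0f/q$, which is fixed before layer 1. Put
$$\delta=g_1-g_0,\qquad D(v,u)=|\delta(v)-\delta(u)|+|\delta(v)\cdot g_0(u)|.$$
The vector $\delta(v)$ is the effect of changing the status of $v$. If $|\delta(v)|^2$ is large compared with $D(v,u)$, then projecting $g(u,\sigma(u))$ onto $\delta(v)$ reveals the status of $u$.

**Lemma 3.** *Let $v_0,v_1,\dots$ be a stationary random walk on $H$. Then:*

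*(a) $\mathbb E|\delta(v_0)-\delta(v_1)|^2\lesssim\eta$.*

*(b) $\mathbb E\,D(v_0,v_\ell)\lesssim\sqrt\eta$ for $0\le\ell\le3$.*

*(c) $\pi\{v:|\delta(v)|<\varepsilon\}\lesssim\varepsilon$.*

*Proof.* (a) Write $M_s=M_{0,s}$ and $m_s=PM_sf$. By Lemma 1(a) and (3), the following hold up to pointwise errors $O^*(\eta)$:
$$g_1=e-m_0/q,\qquad \delta=m_1-m_0,\qquad f=g_s\ \text{ on }V_{0,s}.$$
In particular, each $g_s$ is within $O^*(\eta)$ of $P$ applied to a function bounded by $O^*(1)$. So Lemma 1(b) gives, up to errors $O^*(\eta)$ in norm,
$$\delta=PM_1g_1-PM_0g_0=Pg_1-Pg_0=P\delta.$$
The expectation in (a) equals $2\langle\delta,\delta-P\delta\rangle$, which proves (a).

(b) Write $a\approx b$ if the $\pi$-mean of $|a-b|$ is $O^*(\sqrt\eta)$. By (a), we have $\delta\cdot PM_sx\approx PM_s(\delta\cdot x)$ whenever $|x|\lesssim1$.

A core node $u\in V_0$ is adjacent in $G$ to all its host neighbors. Thus (3) gives $f(u)\cdot m_s(u)=O^*(\eta)$ for both $s$, and so $f(u)\cdot\delta(u)=O^*(\eta)$. It follows that
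$$\delta\cdot m_0\approx PM_0(\delta\cdot f)\approx0,\qquad\text{and hence}\qquad\delta\cdot g_1\approx\delta\cdot e.$$
Consequently
$$\delta\cdot m_1\approx PM_1(\delta\cdot g_1)\approx PM_1(\delta\cdot e)\approx\delta\cdot e.$$
Together these give $|\delta|^2\approx\delta\cdot e\approx\delta\cdot g_1$, that is, $\delta\cdot g_0\approx0$. Combining this with (a) along the walk proves (b).

(c) Let $w_v=(I+Y_v/\varepsilon)^{-1}z$. Then
$$\langle w_v,Y_vw_v\rangle_v=\varepsilon\langle w_v,z-w_v\rangle_v\le\varepsilon\ln^2n.$$
At the minimizer, the derivative of $\Phi$ in the direction of the planted solution is nonnegative. This says that
$$\sum_v\omega(v)\operatorname{Cov}_v(w_v,\sigma)^2\le\sum_v\omega(v)\langle w_v,Y_vw_v\rangle_v\lesssim\varepsilon.\tag{4}$$
Also, $z-w_v=Y_vw_v/\varepsilon$ has mean zero. The Cauchy–Schwarz inequality for $Y_v$ therefore gives
$$|\operatorname{Cov}_v(z-w_v,\sigma)|=\varepsilon^{-1}|\langle Y_vw_v,\sigma\rangle_v|\lesssim\varepsilon^{-1/2}\,|\operatorname{Cov}_v(\sigma,f)|.\tag{5}$$

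Now let $v\in V_{0,0}$. We have $z(u)=\ln(\theta|N(u)|/25)+\sigma(u)\ln p+O(\eta)$. By Lemma 1(c), the first term has the same average, up to $O^*(\eta)$, over the core and fringe members of $N_v$. Hence
$$\operatorname{Cov}_v(z,\sigma)=pq\ln p+O^*(\eta),\qquad\text{while}\qquad \operatorname{Cov}_v(\sigma,f)=pq\,\delta(v)+O^*(\eta).$$
Since $|pq\ln p|\gtrsim1$, (4) and (5) show that $|\delta|\gtrsim\sqrt\varepsilon$ on $V_{0,0}$, outside a set of $\omega$-measure $O^*(\varepsilon)$. There, in particular, $|\delta|\ge2\varepsilon$. As $\pi\lesssim\omega$ on $V_0$, Lemma 1(a) and part (a) give
$$\pi\{|\delta|<\varepsilon\}\lesssim\Pr\big[|\delta(v_0)|<\varepsilon,\ v_1\in V_{0,0}\big]\lesssim\varepsilon+\eta/\varepsilon^2\lesssim\varepsilon.\qquad∎$$

### 3.2 Extracting candidate rules

The algorithm cannot compute $\delta(v)$ directly, since it sees only one status of $v$. Instead it finds $\delta(v)$ as an independent component of the vectors near $v$.

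For $k=1,2,3$, the tensors $R_2R_1(g^{\otimes k})(v,s)$ are the moments of the vector found at the end of a two-step walk from $v$. Let $T$ be its third central moment. Draw $\lceil10\ln n\rceil$ standard Gaussian vectors $\zeta$. For each, take unit eigenvectors $a$ of the matrix $T(\zeta)=T(\zeta,\cdot,\cdot)$ for the $\lceil2\varepsilon^{-11}\rceil$ eigenvalues of largest modulus, with both signs. Each $a$ gives a Boolean rule
$$y(u,s')=\mathbf 1\big[a\cdot g(u,s')>\varepsilon/2\big].$$
Let $\mathcal Y(v,s)$ be the resulting set of at most $\varepsilon^{-12}$ rules. All these sets are fixed before layer 3, and the algorithm can compute $\mathcal Y(v,\sigma(v))$.

Call $v$ *good* if $|\delta(v)|\ge\varepsilon$ and $\mathbb E\,D(v,w)\le\varepsilon^{30}$ for $w\sim P^2(v,\cdot)$. By Lemma 3, the other nodes have $\pi$-measure $O^*(\varepsilon)$.

**Lemma 4.** *If $v$ is good, then with high probability some rule in $\mathcal Y(v,0)$ is faithful at every $u$ with $D(v,u)\le\varepsilon^2/8$.*

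*Proof.* Apply (1) twice. Up to $O^*(\eta)$, the moments at $(v,0)$ are those of $g_0(w)+\xi\delta(w)$. Here $w$ has distribution $P_2P_1(v,\cdot)\le4P^2(v,\cdot)$, and $\xi$ is an independent Bernoulli variable with mean $pq$.

Replace $\delta(w)$ by $\delta(v)$, and project $g_0(w)$ orthogonally to $\delta(v)$. Since $v$ is good, this changes the moments by $O^*(\varepsilon^{29})$. Third central moments add over independent sums, so
$$T=\kappa\,\delta(v)^{\otimes3}+T'+T'',\qquad\kappa=pq(1-pq)(1-2pq)\gtrsim1.$$
The tensor $T'$ is supported on $\delta(v)^\perp$. The Euclidean norms of $T'$ and $T''$ are $O^*(1)$ and $O^*(\varepsilon^{29})$, respectively.

The unit vector $\hat\delta=\delta(v)/|\delta(v)|$ is an eigenvector of $T(\zeta)-T''(\zeta)$. Its eigenvalue $\lambda$ is a centered Gaussian with standard deviation $\kappa|\delta(v)|^3\ge\varepsilon^4$, and $\lambda$ is independent of $T'(\zeta)$. By Markov's inequality and the bound on the Gaussian density, all of the following hold with probability $1-O^*(\varepsilon)\ge2/3$.

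- The Frobenius norm of $T''(\zeta)$ is at most $\varepsilon^{27}$.
- The squared Frobenius norm of $T'(\zeta)$ is at most $1/\varepsilon$. So it has at most $\varepsilon^{-11}$ eigenvalues of modulus at least $\varepsilon^5$.
- We have $|\lambda|\ge3\varepsilon^5$, and $\lambda$ is at distance at least $\varepsilon^{16}$ from each of those eigenvalues.

In that case, the Weyl and Davis–Kahan inequalities show that one of the chosen vectors $a$ is within $O(\varepsilon^{11})$ of $\hat\delta$. If $D(v,u)\le\varepsilon^2/8$, then $|\hat\delta\cdot g_0(u)|\le\varepsilon/8$ and $\hat\delta\cdot g_1(u)\ge3\varepsilon/4$. So the rule given by $a$ is faithful at $u$. ∎

### 3.3 One rule for a whole expander

Use Lemma 2 to partition $G[V_6]$ into $\varepsilon^3$-expanders, called *pieces*, cutting at most an $\varepsilon$ fraction of its edges. Volumes and cuts of subsets of pieces are measured in $G[V_6]$. Let $\nu$ be the distribution on $V_6$ proportional to degree in $G[V_6]$. Lemma 1(a) gives $\nu\lesssim\pi\lesssim\nu$ on $V_6$.

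For each piece $S$, draw $\lceil60\ln n\rceil$ nodes $v$ from $\nu$ conditioned on $S$. Let $\mathcal Y_S$ be the union of their sets $\mathcal Y(v,\sigma(v))$. Let $u_0,\dots,u_3$ be a host walk with $u_0$ drawn from the same distribution. A rule is *accurate* for $S$ if, for each $\ell\le3$, the probability that it is not faithful at $u_\ell$ is at most $\varepsilon^{27}$. A piece is *typical* if $\mathcal Y_S$ contains an accurate rule and at most $\sqrt\varepsilon\operatorname{vol}(S)$ edges leave $S$.

**Lemma 5.** *The pieces that are not typical have $\nu$-measure $O^*(\sqrt\varepsilon)$.*

*Proof.* Draw $v$ from $\nu$, and draw $u_0$ independently from the piece of $v$. By (2) and Lemma 3(a), $\mathbb E|\delta(v)-\delta(u_0)|^2\lesssim\eta/\varepsilon^3$. Since
$$D(v,u_\ell)\le D(u_0,u_\ell)+O^*(|\delta(v)-\delta(u_0)|),$$
Lemma 3(b) gives $\mathbb E\,D(v,u_\ell)\lesssim\varepsilon^{58}$.

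Call $v$ *exceptional* if it is not good, or if $\mathbb E[D(v,u_\ell)\mid v]>\varepsilon^{30}$ for some $\ell\le3$. Exceptional nodes have measure $O^*(\varepsilon)$. So, apart from pieces of total measure $O^*(\sqrt\varepsilon)$, each piece has the required small boundary and has at most $1/6$ of its volume on exceptional nodes.

Every edge inside such a piece has a core endpoint, so core nodes hold at least $1/3$ of its volume. With high probability we therefore draw a core node that is not exceptional. The rule supplied by Lemma 4 is then accurate, by Markov's inequality. ∎

## 4. From approximate to exact recovery

An accurate rule may still be wrong on whole neighborhoods, so voting among neighbors does not repair it. We first extract a set of nodes that are certainly in the fringe. We then spread labels from that set without error.

### 4.1 Testing a rule

Let $y$ be a Boolean rule fixed before layer $j$. The pair $(v,s)$ *passes round 1* if
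$$|R_jy(v,s)-q(1-y(v,s))|\le\tau.$$
For $k=1,2$, it *passes round $k+1$* if it passes round $k$ and $R_{j+k}\chi_k(v,s)\le\tau$. Here $\chi_k$ is the rule that indicates failure in round $k$, which is fixed before layer $j+k$. A node is *$k$-sound* if it passes round $k$ with both statuses. Put $\Delta=y_1-y_0$, so that $\Delta(v)=1$ exactly when $y$ is faithful at $v$.

We say that *almost all neighbors* of $v$ have a property if all but an $O^*(\tau)$ fraction of $N(v)\cap V_{10}$ have it. Suppose that the property is fixed before layer $i$. Then Lemma 1(c) makes this equivalent to the same statement for the average $P_i$, or for any one set $N(v)\cap V_{k,s}$ with $k\ge i$. For example, by (1), if $(v,0)$ passes round $k+1$, then almost all neighbors of $v$ are $k$-sound.

**Lemma 6.** *If $v$ is 1-sound, then $\Delta(v)\in\{0,1\}$. If almost all its neighbors are also 1-sound, then almost all of them have $\Delta=\Delta(v)$.*

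*Proof.* If $\Delta(v)=-1$, then $R_jy(v,1)\ge q-\tau$ and $R_jy(v,0)\le\tau$. This is impossible, since (1) gives $R_jy(v,0)\ge pR_jy(v,1)-O^*(\eta)$. Next, (1) gives
$$R_jy(v,0)-R_jy(v,1)=qP_j\Delta(v)+O^*(\eta).\tag{6}$$
At a 1-sound node the left side is $q\Delta(v)+O(\tau)$. So $P_j\Delta(v)=\Delta(v)+O^*(\tau)$. The claim follows, because $\Delta\in\{0,1\}$ at $v$ and at almost all its neighbors. ∎

**Lemma 7.** *Given a piece $S$ and a rule $y\in\mathcal Y_S$, we can compute a set $J\subseteq S$ with the following property. If $S$ is typical and $y$ is accurate, then $J\subseteq F$ and $\operatorname{vol}((S\cap F)\setminus J)\le\varepsilon\operatorname{vol}(S)$.*

*Proof.* Run the three rounds with $j=3$. Let $X$ be the set of nodes of $S$ that fail round 3 with their actual status. By a minimum cut computation, find a set $X^+$ with $X\subseteq X^+\subseteq S$ that minimizes
$$\operatorname{cut}(X^+,S\setminus X^+)+\varepsilon^3\operatorname{vol}(X^+)/4.$$
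Put $S'=S\setminus X^+$ and $J=\{v\in S':y(v,\sigma(v))=1\}$. Now assume that $S$ is typical and $y$ is accurate.

*The set $J$ is large.* Let $b_0$ indicate the nodes where $y$ is not faithful, and let $b_k$ indicate those that are not $k$-sound. By (1) and $P_i\le2P$, we have $b_{k+1}\le b_k+4Pb_k/\tau$ for $k=0,1,2$. Accuracy then gives
$$\operatorname{vol}(X)\le(1+4/\tau)^3\varepsilon^{27}\operatorname{vol}(S)\le\varepsilon^{11}\operatorname{vol}(S).$$
Comparing $X^+$ with $X$ in the minimization gives $\operatorname{vol}(X^+)\le5\varepsilon^8\operatorname{vol}(S)$. With accuracy at $\ell=0$, this proves the volume bound.

*The set $S'$ expands.* Let $B\subseteq S'$ with $\operatorname{vol}(B)\le\operatorname{vol}(S)/2$. The minimality of $X^+$ and the expansion of $S$ give, respectively,
$$\operatorname{cut}(B,S'\setminus B)-\operatorname{cut}(B,X^+)\ge-\varepsilon^3\operatorname{vol}(B)/4,$$
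$$\operatorname{cut}(B,S'\setminus B)+\operatorname{cut}(B,X^+)\ge\varepsilon^3\operatorname{vol}(B)/2.$$
Hence
$$\operatorname{cut}(B,S'\setminus B)\ge\varepsilon^3\operatorname{vol}(B)/8.\tag{7}$$
This applies to single nodes. Indeed, all degrees are at least $10$, so no node of $S$ has degree above $(1/10+\sqrt\varepsilon)\operatorname{vol}(S)$.

*The set $J$ avoids the core.* Call $v\in V_6$ *blind* if $\Delta(v)=0$ and $v$ is either a 1-sound core node or a 2-sound fringe node. Suppose that $v\in S'$ is blind.

- If $v$ is in the core, then $(v,0)$ passes round 3, so almost all its neighbors are 2-sound.
- If $v$ is in the fringe, then $(v,0)$ passes round 2, so almost all its neighbors are 1-sound. Also, all its $G$-neighbors are in the core.

In both cases, Lemma 6 shows that all but an $O^*(\tau)$ fraction of its neighbors in $G[V_6]$ are blind. So the set $B$ of blind nodes in $S'$ has $\operatorname{cut}(B,S'\setminus B)\lesssim\tau\operatorname{vol}(B)$. By accuracy, $\operatorname{vol}(B)\le\varepsilon^{27}\operatorname{vol}(S)$. Now (7) forces $B=\varnothing$.

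Finally, suppose that $v\in J$ is a core node. Almost all its neighbors are 2-sound. Since $R_3y(v,0)\le\tau$, almost all of them have $y_1=0$, and hence $\Delta=0$. So all but an $O^*(\tau)$ fraction of its neighbors in $G[V_6]$ are blind and lie outside $S'$. This contradicts (7) for $B=\{v\}$. ∎

### 4.2 Matching pieces with communities of the host

For the analysis only, partition $H$ by Lemma 2 with $\beta=\theta^2/2$. The parts are $\gamma$-expanders with $\gamma\gtrsim1$. Those that are $\theta$-communities form the family in Theorem 3. The others have $\pi$-measure at most $\theta/2$.

For each typical piece $S$, fix an accurate rule and let $J_S$ be its set from Lemma 7. Let $U_S\subseteq C$ be the set of $G$-neighbors of $J_S$ in $V_6$. Say that $S$ *serves* a node $v\in V$ if, for both values of $s$, the set $S\cap(J_S\cup U_S)$ contains at least a $1-q/8$ fraction of $N(v)\cap V_{6,s}$. A community $A$ of the family is *covered* by $S$ if $S$ serves all but an $\varepsilon^{1/9}$ fraction of $A$, by host volume.

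**Lemma 8.** *The covered communities have $\pi$-measure at least $1-3\theta/4$.*

*Proof.* Take orthonormal vectors $\mathbf b_S$, one for each typical piece. Put $h=\mathbf b_S$ on $S\cap(J_S\cup U_S)$, and $h=0$ elsewhere.

By Lemmas 5 and 7, the fringe nodes of $V_6$ with $h=0$ have $\nu$-measure $O^*(\sqrt\varepsilon)$. Consider a core node in a typical piece with $h=0$. At least a $q/2$ fraction of its edges go to fringe nodes, and each of these edges is cut or ends at a node with $h=0$. So $\nu\{h=0\}\lesssim\sqrt\varepsilon$. It follows that $h$ changes across only an $O^*(\sqrt\varepsilon)$ fraction of the edges of $G[V_6]$.

Write $M_s=M_{6,s}$ and $k_s=PM_sh$. Every node is adjacent in $G$ to all its core neighbors, so $\|M_s(k_0-h)\|\lesssim\varepsilon^{1/4}$. With Lemma 1(b) this gives, up to errors $O^*(\varepsilon^{1/4})$,
$$k_s=PM_sk_0=Pk_0,\qquad \|k_0\|^2=\langle k_0,M_0k_0\rangle=\langle h,M_0h\rangle=1.$$
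In particular, $\langle k_0,k_0-Pk_0\rangle\lesssim\varepsilon^{1/4}$. Let $\bar k$ be obtained by averaging $k_0$ on each part of $H$. By (2), $\|k_s-\bar k\|\lesssim\varepsilon^{1/8}$ for both $s$.

The coordinates of $k_s$ and $\bar k$ are nonnegative and sum to at most $1+\eta$. On each part $A$, let $S(A)$ index the largest coordinate of $\bar k$, which is at least $|\bar k|^2/(1+\eta)$. The corresponding coordinate of $k_s$ is at most $1+\eta$ everywhere and has $\pi$-mean $1-O^*(\varepsilon^{1/8})$. So the nodes that are not served by the piece $S(A)$ of their own part have measure $O^*(\varepsilon^{1/8})$. By Markov's inequality, they exceed an $\varepsilon^{1/9}$ fraction only in parts of total measure $O^*(\varepsilon^{1/72})\le\theta/4$. ∎

### 4.3 Spreading labels through the core

Let $r=\lceil10q^{-1}\ln n\rceil$. We run the following cascade for every set $J$ produced by Lemma 7. Let $U$ be the set of $G$-neighbors of $J$ in $V_6$, and put $\alpha=R_6\mathbf 1_U$.

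1. Label a node $w\in V_7$ *fringe* if $\alpha(w,\sigma(w))\ge1-q/2$. Otherwise, label it *core* if $\alpha(w,\sigma(w))\ge p(1-q/4)$ and $w$ has a $G$-neighbor in $J$. Leave the rest of $V_7$ unlabeled.
2. Call a node of $V$ *reached* once it has $r$ $G$-neighbors labeled core. While $V_8$ has an unlabeled reached node, take the first one. Label it core if it has a $G$-neighbor labeled fringe, and label it fringe otherwise.
3. Output the *candidate* consisting of all nodes of $V$ that have a $G$-neighbor labeled fringe.

The *output rule* is defined by $y(v,s)=0$ if $v$, with status $s$, would have a $G$-neighbor labeled fringe, and $y(v,s)=1$ otherwise. The labels are held fixed in this definition. The output rule is fixed before layer 9.

**Lemma 9.** *If $J\subseteq F$, then all labels are correct, and the output rule is faithful at every reached node.*

*Proof.* Since $U\subseteq C$, we have $\alpha(w,0)=(1+O(\eta))\,p\,\alpha(w,1)$. So step 1 labels no core node as fringe. It labels no fringe node as core, because fringe nodes have no $G$-neighbors in $J$.

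Let $Z$ be the set of nodes $w\in V$ that have a host neighbor in $J$ and satisfy $\alpha(w,0)\ge p(1-q/4)$. This set is fixed before layer 7. Its members have $\alpha(w,1)\ge1-q/2$, so every node of $Z\cap V_7$ is labeled, whatever its status. Any other node labeled in step 1 is in the fringe.

Condition on everything fixed before layer 7, and on the sets $V_7$ and $V_8$. Consider an ideal process that first reveals the statuses in $Z\cap V_7$, in order. It then repeatedly reveals the status of the first unrevealed node of $V_8$ that has $r$ revealed core neighbors in $H$. Each choice depends only on earlier revelations, so the revealed statuses are independent coin flips. For a given node, the probability that its first $r$ revealed host neighbors exist and are all in the core is at most $p^r\le n^{-10}$. We may assume that this happens for no node.

Edges to core nodes are always present in $G$. By induction, the real process therefore follows the ideal one. When a node is reached, it has a host neighbor that is correctly labeled fringe. It sees this neighbor in $G$ if it is in the core, and it sees no fringe neighbor otherwise. This proves both claims. ∎

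**Lemma 10.** *If $A$ is covered by $S$, then the cascade from $J_S$ reaches all of $\operatorname{cl}(A)$.*

*Proof.* By (2), the induced graph $H[A]$ has spectral gap at least $\gamma\gtrsim1$ and minimum degree at least $\gamma d/2\ge\eta^{-3}$. It is not random, so Lemma 1 applies to it. In this proof, $P$, $\pi$ and the inner product refer to $H[A]$.

Every node served by $S$ lies in the set $Z$ of the previous proof. Also, $H[A]$ retains at least half the volume of $A$. So, outside a set of $\pi$-measure $4\varepsilon^{1/9}$, every node of $A$ has at least half its $H[A]$-neighbors in $Z$. Fewer than a quarter of its $H[A]$-neighbors lie in $V_0\cup\dots\cup V_6$. By Lemma 1(a) and (c), such a node has at least $r$ neighbors in $Z\cap V_{7,0}$, and so it is reached.

Let $X$ be the set of nodes of $A\cap V_{8,0}$ that are never reached. Put
$$M=M_{8,0},\qquad x=M\mathbf 1_X,\qquad \psi=Px,\qquad \mu=\langle\mathbf 1,x\rangle=\langle\mathbf 1,\psi\rangle.$$
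Then $\mu\lesssim\varepsilon^{1/9}$, $\|x\|^2\lesssim\mu$, and $0\le\psi\le1+\eta$. A node of $X$ has fewer than $r$ neighbors in $(A\cap V_{8,0})\setminus X$. Hence $\psi\ge1-2\eta$ on $X$, and $M\psi\ge(1-2\eta)x$. Lemma 1(b) now gives
$$\|\psi\|^2\ge\langle\psi,M\psi\rangle-\eta\|x\|^2\ge(1-O^*(\eta))\mu,$$
$$\langle\psi,P\psi\rangle\ge\langle\psi,PM\psi\rangle-\eta\|\psi\|\|x\|\ge(1-2\eta)\|\psi\|^2-O^*(\eta)\mu.$$
So $\langle\psi,\psi-P\psi\rangle\lesssim\eta\mu$, while $\psi$ has variance at least $\mu/2$. The spectral gap forces $\mu=0$. Thus all of $A\cap V_{8,0}$ is labeled core.

Order $\operatorname{cl}(A)$ so that every node has at least $\Lambda^3$ neighbors that lie in $A$ or come earlier in the order. These sets of neighbors are not random. By the Chernoff bound, each of them contains $r$ nodes of $V_{8,0}$ with high probability. By induction along the order, every node of $\operatorname{cl}(A)$ is reached. ∎

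*Proof of Theorem 3.* Each piece yields at most $\varepsilon^{-13}$ candidates. Give each node the candidates of the piece that contains the largest number of its $G$-neighbors in $V_6$. A node served by $S$ receives the candidates of $S$. If $S$ covers $A$, Lemmas 9 and 10 show that one of these candidates agrees with $C$ on $\operatorname{cl}(A)$. By Lemma 8, this accounts for all nodes outside a set of measure $3\theta/4+\varepsilon^{1/9}\le\theta$. ∎

## 5. Shortening the list in a cohesive graph

Now let $H$ be $\theta$-cohesive, and let $A$ be a covered community. Since $\Lambda^3\le\theta d$, the set $V\setminus\operatorname{cl}(A)$ is sealed or empty. By cohesion it is empty. So one of the output rules, of which there are at most $n^2$, is faithful everywhere.

Apply round 1 of the test to each output rule, with $j=9$. *Keep* a rule and its candidate if every node passes with its actual status. By (1), the everywhere faithful rule is kept.

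**Lemma 11.** *The candidate of a kept rule $y$ is either $C$ or the set*
$$Q_y=\{v:R_9y(v,1)>q/2\},$$
*which is fixed before layer 10.*

*Proof.* Failing with status $s$ is a property fixed before layer 10, and no node of $V_{10,s}$ has it. So almost all neighbors of every node are 1-sound.

For $i=0,1$, let $B_i$ be the set of 1-sound nodes of $V_{10}$ with $\Delta=i$. The layer $V_{10}$ contains more than a $1-\theta/2$ fraction of every neighborhood. By Lemma 6, each $B_i$ is therefore sealed or empty. By cohesion, one of them is empty.

If $B_0$ is empty, then $y$ is faithful at almost all neighbors of every node. So $R_9y(v,\sigma(v))=q(1-\sigma(v))+O^*(\tau)$ for every $v$. Since $v$ passes the test, $y(v,\sigma(v))=\sigma(v)$.

If $B_1$ is empty, then (6) gives $R_9y(v,0)=R_9y(v,1)+O^*(\tau)$ for every $v$. Since $v$ passes the test, $y(v,\sigma(v))=0$ exactly when $v\in Q_y$. ∎

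So every wrong candidate belongs to a small family that is independent of the statuses in $V_{10}$. We exploit this by accepting a candidate only if it looks independent of those accepted before it.

*Proof of Theorem 2.* Put $W=V_{10}$. With high probability, $|W|\ge3n/4$. Process the kept candidates in any order. Given the sets $Q_1,\dots,Q_i$ accepted so far, define
$$Z_*=W\setminus\bigcup_jQ_j,\qquad Z_v=W\cap\bigcap_{j:\ v\notin Q_j}Q_j\quad(v\in W).$$
Accept the next candidate $Q$ if it is a vertex cover of $G$ and
$$|Q\cap Z|\le(1+\tau)p\,|Z|\tag{8}$$
for every set $Z$ among $W$, $Z_*$ and the $Z_v$ that has size at least $\eta^{-3}$.

*The list is short.* Accepted sets are vertex covers, so $Z_v$ contains all $G$-neighbors of $v$ in $W$. Hence $|Z_v|\ge3pd/4$. Each accepted set that misses $v$ multiplies $|Z_v|$ by at most $(1+\tau)p$. So no node of $W$ is missed by more than
$$t^*=\frac{\ln\big(4n/(3pd)\big)}{-\ln\big((1+\tau)p\big)}$$
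accepted sets. By (8), each accepted set misses at least a $q/2$ fraction of $W$. Thus at most $2t^*/q=O(q^{-2}\log n)$ sets are accepted.

Now suppose that $p\le1/2$. Since $\log_2(4/3)<0.42$, we have $t^*\le\log_{1/p}(n/d)+3/2$. Also, $1-(1+\tau)p\ge(1-\tau)p$. By induction, after $i\le t^*$ acceptances,
$$|Z_*|\ge\tfrac34n\,((1-\tau)p)^i\ge\tfrac9{16}\,pd\,\Big(\frac{1-\tau}{1+\tau}\Big)^{t^*}\ge\frac{pd}2\ge\eta^{-3}.$$
So (8) applies to $Z_*$ at the next acceptance, which leaves $Z_*$ nonempty. If $\lfloor t^*\rfloor+1$ sets were accepted, some node of $W$ would therefore be missed by all of them. This is impossible, so the list has at most $t^*$ members.

*The core is accepted.* Condition on everything fixed before layer 10. When $C$ is first examined, Lemma 11 shows that the accepted sets are $O^*(1)$ members of a fixed family of at most $n^2$ sets. So every set $Z$ tested in (8) belongs to a fixed family of $\exp(O^*(1))$ subsets of $W$. The statuses in $W$ are still independent. By the Chernoff bound, $C$ violates (8) on a given set of size at least $\eta^{-3}$ with probability at most $\exp(-\tau^2p\eta^{-3}/3)$. A union bound completes the proof. ∎

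## 6. Discussion

When the core is sampled at random from a cohesive graph of large enough degree, losing the record of the sample costs very little. For $p\le1/2$, the found graph narrows the core down to $O(\log n)$ possibilities. If the status of individual nodes can be checked by other means, then $O(\log n)$ checks identify the whole core. Theorem 1 shows that this remaining ambiguity cannot be removed from the graph alone.

The results have clear limits. The exponent $K$ is large, and the algorithm is not meant for practical use. It is given $p$ and $\theta$, and it assumes independent sampling, which does not describe cores such as the staff of one company. It would be interesting to reduce the degree requirement to $p^{-1}\operatorname{polylog}n$ for small $p$, and to decide whether cohesion can be replaced by polylogarithmic vertex connectivity. We also do not settle whether a linear-size independent set can be found after random planting in every host, with no assumption on degrees or cuts.
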